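# Activation of Zero-Secrecy Sources in Secure Distributed Source Coding with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders separately compress correlated finite memoryless sources for one receiver, while an eavesdropper with side information taps one of the two links. Call a source *null* if no code achieves a positive equivocation rate on either link. We ask whether secrecy can be increased by compressing an independent null source together with a given source. For one equivocation the answer is no, but for two it is yes. We give inner and outer bounds on the equivocation pairs that can be approached with suitably chosen null sources. They coincide when the receiver has no side information and the eavesdropper is weaker than each sender in a less-noisy sense, and the trade-off between the senders then disappears. With no side information at all, the triangle $\Delta_A+\Delta_C\le I(A;C)$ becomes the square of side $I(A;C)$. The largest sum of equivocations is thus superadditive, by a factor that can approach two and never exceeds two. Finally, consider a null source in which the receiver has no side information and the eavesdropper is statistically interchangeable with either sender. We prove that it can be activated if and only if the senders' mutual information exceeds their Gács–Körner common information.

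## 1 Introduction

Correlation between sensor readings saves rate [2], and it also provides secrecy, since a node need not reveal what the receiver can learn elsewhere. Salimi, Salmasizadeh and Aref [1] studied a model in which two nodes seek this protection at once. Alice and Charlie describe their observations to Bob over separate links. Eve taps one link and tries to learn the observation of its sender. The two equivocations compete. If Alice and Charlie hold the same fair bit and there is no side information, either can leave its transmission to the other, but the bit has to be sent, so $\Delta_A+\Delta_C\le1$.

Nodes often measure several independent quantities, and some of these cannot be protected at all, for instance because Eve owns a sensor of the same kind. It seems natural to send such a component by ordinary Slepian–Wolf coding and to design the secure code for the rest. In this paper we ask whether anything is lost by doing so. We show that as much as half of the total secrecy can be lost.

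### 1.1 Related Works

Prabhakaran and Ramchandran [3] found the largest equivocation of one sender when Bob and Eve have side information. Gündüz, Erkip and Poor [4] added a second sender with a secure link, and Villard and Piantanida [5] determined the region of that model for lossless recovery of both sources. These works involve one equivocation, whose maximum is additive over independent sources (Lemma 2 below). Luh and Kundur [6] solved the problem with two equivocations and no side information, and that region is also additive. In [1], side information at Bob and Eve is included, and inner and outer bounds are given. To our knowledge, additivity of this general model has not been examined.

Activation of a useless resource is familiar from quantum information [7], and our assisted region is defined in the spirit of the symmetric-side-channel capacity of [8]. Classical examples are known for multipartite key agreement [9] and for arbitrarily varying wiretap channels [10]. For two-party key agreement, activation is raised in [11] and listed as open in [12]. That is a different task, and we do not address it.

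Some of our tools have precedents. Hiding data among decoys is the idea of Rivest's chaffing and winnowing [13], and secret sharing by set intersection appears in [14]. A signal that is impossible in the receiver's background but possible in Eve's also drives the quantum construction of [15]. Theorem 3 involves the Ingleton inequality, for which we refer to [16], and its proof adapts a perturbation due to Csirmaz [17].

### 1.2 Our Contribution

The mechanism is easiest to see when both senders hold the same secret $S$. Let the null source give disjoint sparse random sets $X$, $Y$ and $Z$ to Alice, Charlie and Eve. Alice sends $X\cup\{S\}$ and Charlie sends $Y\cup\{S\}$. Bob finds $S$ by intersecting the two sets, while on either link Eve sees $S$ among many equally plausible decoys. Independent decoy sets of this size would collide. Disjointness prevents the collisions, although it yields no secrecy when the sets are compressed on their own.

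Theorem 1 extends this scheme to arbitrary correlated observations, and Theorem 2 bounds what any null source can do. Together they give the exact assisted region when Bob has no side information and Eve is weaker than each sender. Theorem 3 determines which balanced null sources (Definition 4) can be activated. For these sources, it also identifies the gain on a source without side information as a violation of the Ingleton inequality.

Section 2 gives the model and Section 3 the theorems. Section 4 treats special cases, including the sharp factor of two and its consequence for the inner bound of [1]. Section 5 concludes, and the longer proofs are in the appendix.

## 2 Model

A *source* is a quadruple $Q=(A,B,C,E)$ of finite random variables, observed i.i.d. by Alice, Bob, Charlie and Eve, respectively. It has *no side information* if $B$ and $E$ are constant. A second source is written $P=(X,T,Y,Z)$, in the same order. In the product $Q\otimes P$ the two sources are independent and each party observes its two components. The $r$-fold product is $Q^r$. Logarithms are to base 2, and $h_2$ is the binary entropy function.

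***Definition 1***: A code of length $N$ consists of two encoders with independent private randomness, which map $A^N$ to a message $F$ and $C^N$ to a message $G$, and a decoder which estimates $(A^N,C^N)$ from $(F,G,B^N)$.

***Definition 2***: A nonnegative pair $(\Delta_A,\Delta_C)$ is achievable if there is a sequence of codes with vanishing error probability such that
$$H(A^N|F,E^N)\ge N\Delta_A-o(N),\qquad H(C^N|G,E^N)\ge N\Delta_C-o(N).$$
The set of achievable pairs is $\mathcal D(Q)$, and $\Sigma(Q)$ is the largest value of $\Delta_A+\Delta_C$ on it.

This is the model of [1] with unconstrained link rates, so our converses hold at all rates. By the usual time-sharing and blocking arguments, $\mathcal D(Q)$ is closed and convex, and
$$\mathcal D(Q^r)=r\,\mathcal D(Q),\qquad \mathcal D(Q)+\mathcal D(P)\subseteq\mathcal D(Q\otimes P).\tag{1}$$

***Definition 3***: A source $P$ is *null* if $\mathcal D(P)=\{(0,0)\}$. A null source *can be activated* if $\mathcal D(Q\otimes P)\ne\mathcal D(Q)$ for some $Q$. The *assisted region* $\mathcal D^*(Q)$ is the closure of the union of $\mathcal D(Q\otimes P)$ over all null sources $P$.

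***Definition 4***: A source $P$ is *balanced* if $T$ is constant and the pairs $(X,Y)$, $(X,Z)$ and $(Z,Y)$ all have the same distribution.

For example, three sensors that observe a hidden variable through identical independent channels form a balanced source.

## 3 Secure Compression with a Null Source

We first record two known facts. The first is a corner point of the layered scheme of [1], and the second is essentially in [3].

***Lemma 1***: Let $U$ and $V$ be produced from $A$ and $C$ by independent channels. Then $\mathcal D(Q)$ contains a pair with
$$\Delta_A\ge H(A|U,E)-H(A|U,B,C),\qquad \Delta_C\ge H(C|V,E)-H(C|U,V,B).$$
The two subtracted terms add up to $H(A,C|U,V,B)$. If $U$ and $V$ are functions of $A$ and $C$, respectively, the codes are deterministic and have the Slepian–Wolf sum rate $H(A,C|B)$.

Consequently $\Sigma(Q)\ge\Gamma(Q)$, where
$$\Gamma(Q)=\sup_{U,V}\,\big[H(A|U,E)+H(C|V,E)-H(A,C|U,V,B)\big].\tag{2}$$
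This equals the right side of equation (6) in the inner bound of [1]. The Markov chain $U-A-C-V$ also gives the identity
$$H(A|U)+H(C|V)-H(A,C|U,V)=I(A;C)-I(U;V).\tag{3}$$

Let $\delta_A(Q)$ be the supremum of $H(A|U,E)-H(A|U,B,C)$ over all $U$ with $U-A-(B,C,E)$, and define $\delta_C(Q)$ symmetrically.

***Lemma 2***: The quantities $\delta_A$ and $\delta_C$ are additive over products. The region $\mathcal D(Q)$ lies in $[0,\delta_A(Q)]\times[0,\delta_C(Q)]$ and contains $(\delta_A(Q),0)$ and $(0,\delta_C(Q))$.

Thus $P$ is null exactly when $\delta_A(P)=\delta_C(P)=0$. In particular, products of null sources are null, and every balanced source is null. A null source never raises the largest equivocation of one sender. Its effect is on the trade-off.

***Theorem 1 (inner bound)***: For every source $Q$, the region $\mathcal D^*(Q)$ contains the pair
$$\Delta_A=[I(A;C)-I(A;E)]^+,\qquad \Delta_C=[I(A;C)-I(C;E)]^+.\tag{4}$$
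This pair can be approached by deterministic codes operating at the Slepian–Wolf sum rate of the product source.

***Theorem 2 (outer bound)***: For every source $Q$, every pair in $\mathcal D^*(Q)$ satisfies
$$\Delta_A\le\delta_A(Q),\qquad \Delta_C\le\delta_C(Q),\tag{5}$$
$$\Delta_A+\Delta_C\le 2I(A;C)+I(A,C;B).\tag{6}$$

The unassisted outer bound of [1] is $\Delta_A+\Delta_C\le I(A;C)+I(A,C;B)$. Assistance can therefore make the correlation between the senders count twice, but not their correlation with Bob. The null source in Theorem 1 depends on $Q$ and on the desired accuracy. It consists of lists of decoy words, conditioned so that no decoy of Alice looks correlated with a decoy of Charlie.

The gain is not an effect of counting the null component in the equivocation. Lemma 3 in the appendix shows that, up to $o(N)$, all of Eve's uncertainty concerns the components $A^N$ and $C^N$ of $Q$.

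We say that Eve is *weaker than each sender* if $I(U;E)\le I(U;C)$ whenever $U-A-(C,E)$, and $I(V;E)\le I(V;A)$ whenever $V-C-(A,E)$. This holds if $E$ is constant, if $A=C$, or if Eve has a degraded version of one of three identical sensors.

***Corollary 3.1***: If $B$ is constant and Eve is weaker than each sender, then
$$\mathcal D^*(Q)=[0,\ I(A;C)-I(A;E)]\times[0,\ I(A;C)-I(C;E)].$$

Indeed, for constant $B$,
$$H(A|U,E)-H(A|U,C)=I(A;C)-I(A;E)+I(U;E)-I(U;C),$$
which is largest for constant $U$. The same holds for Charlie, so (4) is the corner of (5). Both senders can thus approach their individual maxima at the same time.

We now fix the null source. Let $K$ be the connected component containing $(X,Y)$ in the bipartite support graph of $p(x,y)$. It is a function of $X$ and also of $Y$, and $H(K)$ is the Gács–Körner common information [18]. Note that $I(X;Y)-H(K)=I(X;Y|K)$. A *common fair bit* is the source without side information in which $A=C$ is uniform on $\{0,1\}$.

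***Theorem 3 (balanced sources)***: Let $P$ be balanced.

(a) If $Q$ has no side information, then $\Sigma(Q\otimes P)=I(A;C)+\sup_n\frac1n\sup_{U,V}J$, where
$$J=I(X^n;Y^n)-I(X^n;Y^n|U)-I(X^n;Y^n|V)-I(U;V),\tag{7}$$
and $U$ and $V$ are produced from $(A^n,X^n)$ and $(C^n,Y^n)$ by independent channels.

(b) $P$ can be activated if and only if $I(X;Y)>H(K)$. In that case $\Sigma(Q\otimes P)>\Sigma(Q)$ when $Q$ is a common fair bit.

(c) Suppose that $p(x,y)$ has a $2\times2$ submatrix with positive entries and nonzero determinant. Then $\Sigma(Q\otimes P)>\Sigma(Q)$ for every $Q$ without side information that has $I(A;C)>0$.

The Ingleton inequality is the statement $J\le0$. It holds for ranks of subspaces but can fail for entropies, and part (a) gives its failure an operational meaning. Part (c) shows that activation needs neither a common part nor zeros in the distribution. It applies, for example, when Alice, Charlie and Eve see a fair bit through independent binary symmetric channels with the same crossover probability in $(0,1/2)$.

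## 4 Special Cases

***Case 1. No side information***: This is the setting of [6].

***Corollary 4.1***: If $Q$ has no side information, then $\mathcal D(Q)$ is the triangle $\Delta_A+\Delta_C\le I(A;C)$, whereas $\mathcal D^*(Q)=[0,I(A;C)]^2$. For arbitrary sources $Q$ and $P$,
$$\Sigma(Q\otimes P)\le2\,\big(\Sigma(Q)+\Sigma(P)\big),\tag{8}$$
and the constant 2 is best possible.

The triangle follows from Lemma 2 and from Theorem 3(a) with a constant $P$. The square is Corollary 3.1. By Lemma 2, $\Sigma\le\delta_A+\delta_C\le2\Sigma$ for every source, and the middle term is additive. This proves (8), and the square shows that the constant cannot be reduced.

***Case 2. Independent senders***: Side information at Bob can create a trade-off that no null source removes.

***Corollary 4.2***: If $E$ is constant and $A$ and $C$ are independent, then $\mathcal D^*(Q)=\mathcal D(Q)$, and this region is given by
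$$\Delta_A\le I(A;B,C),\qquad\Delta_C\le I(C;A,B),\qquad\Delta_A+\Delta_C\le I(A,C;B).$$

The converse is Theorem 2. Lemma 1 with constant $U$ and $V$ gives the corner $(I(A;B,C),I(C;B))$, and symmetry gives the other. For independent fair bits with $B=A\oplus C$, we have $\delta_A=\delta_C=1$ but $\Delta_A+\Delta_C\le1$. Hence the assisted region is not always a rectangle.

***Case 3. A common secret***: Let $Q$ have no side information and $A=C=S$. Here a binary null source suffices. For $\mu\le1/3$, let $P_\mu$ be the balanced source in which $(X,Y,Z)$ equals each of $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$ with probability $\mu$, and equals $(0,0,0)$ otherwise.

***Proposition 4.3***: Let $k\ge3$, and let $S$ be uniform on $m=2^k$ values. One letter of $Q\otimes P_{1/k}^{\,m}$ can be sent without error so that, on each link, Eve's equivocation about $S$ is at least $k-\log k-2$ bits.

To see this, put $\mu=1/k$ and regard the $m$ copies of $P_\mu$ as three disjoint subsets $X,Y,Z$ of the alphabet of $S$. Alice sends $X\cup\{S\}$ and one bit saying whether $S\in X$. Charlie does the same with $Y$. The two sets intersect in $\{S\}$, so Bob recovers $S$, $X$ and $Y$.

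The event $S\notin X\cup Z$ has probability $1-2\mu$. Given this event and Eve's view on Alice's link, $S$ is uniform on $X\cup\{S\}$, because the probability of $(X,Z)$ depends only on the sizes of these disjoint sets. Given the event, $|X|$ is binomial with parameters $m-1$ and $\mu$, so $\mathbb E[1/(1+|X|)]\le1/(m\mu)$. By Jensen's inequality, the equivocation is at least
$$(1-2\mu)\log(m\mu)\ge k-\log k-2.$$
Charlie's link is symmetric.

The next result shows that the closure in Definition 3 is needed: no single null source attains the corner of the square.

***Proposition 4.4***: Let $Q$ be a common secret $S$ without side information, let $P$ be null, and let $\mathcal X$ be the alphabet of $X$. If $(\Delta_A,\Delta_C)\in\mathcal D(Q\otimes P)$ and $d=\sqrt{H(S)-\Delta_A}\le1/2$, then
$$\Delta_A+\Delta_C\le H(S)+h_2(d)+d\log|\mathcal X|.$$
In particular, $\Delta_A=H(S)$ forces $\Delta_C=0$.

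The proof is in the appendix.

***Case 4. A mixture of two sources***: Activation also occurs between the letters of a single source. This determines the worst-case loss of the single-letter sum bound (2).

***Corollary 4.5***: Every source satisfies $\Sigma\le2\Gamma$. For every $r\ge1$ and $\varepsilon>0$, there is a source $R$ with constant $B$ and alphabets of size at most four such that
$$\Sigma(R)>(2-\varepsilon)\,\Gamma(R^r)/r.$$

Taking $V=C$ or $U=A$ in (2) gives $\Gamma\ge\max\{\delta_A,\delta_C\}\ge\Sigma/2$.

For the second claim, let a letter of $R$ be a common fair bit with probability $\lambda=k/(k+2^k)$, and a letter of $P_{1/k}$ otherwise. Include a flag identifying the alternative in each of $A$, $C$ and $E$. Alice sends the flags. The senders form groups of $k$ common bits and $2^k$ null letters, apply Proposition 4.3 to each group, and send the remaining letters in the clear. The expected number of groups is $N/(k+2^k)-o(N)$, so
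$$\Sigma(R)\ge2\lambda\Big(1-\frac{2+\log k}{k}\Big).$$

Now evaluate (2) for $R^r$. Conditioning every term on the $r$ flags can only increase the expression. If there is no common bit among the $r$ letters, the conditional source is null and contributes at most zero. If there are $j\ge1$ common bits, dropping $E$ and using (3) bounds the contribution by $j+rh_2(1/k)$. Since $\mathbb E[j]=r\lambda$ and $\Pr\{j\ge1\}\le r\lambda$,
$$\Gamma(R^r)/r\le\lambda\,\big(1+rh_2(1/k)\big).$$
Letting $k\to\infty$ proves the claim.

## 5 Conclusion

A source that offers no secrecy by itself can nearly double the total secrecy of another source, and it can do no more than double it. When Bob has no side information and Eve is weaker than each sender, null sources remove the trade-off between the two equivocations in the limit. A balanced null source is useful exactly when its mutual information exceeds its Gács–Körner common information.

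Two questions remain. We have not determined $\mathcal D^*(Q)$ for general side information at Bob and Eve. Also, our null sources are large: Proposition 4.3 uses $2^k$ null letters for $k$ secret bits. Proposition 4.4 shows that their alphabets must grow as the corner is approached, but the optimal growth is open.

## Appendix: Proofs

Bold capitals denote blocks of length $N$, so that $\mathbf A=A^N$.

### Proof of Lemma 1

The senders generate $\mathbf U$ and $\mathbf V$ letter by letter. Bob decodes $\mathbf U,\mathbf V,\mathbf C,\mathbf A$, in this order, from Slepian–Wolf bin indices [2] with rates
$$H(U|B),\quad H(V|U,B),\quad H(C|U,V,B),\quad H(A|U,V,B,C)=H(A|U,B,C),$$
each increased by $o(1)$. The rates add up to $H(A,C,U,V|B)$, and the last two add up to $H(A,C|U,V,B)$.

Give $\mathbf U$ to Eve. Her uncertainty about $\mathbf A$ is then $NH(A|U,E)$, and Alice's remaining index lowers it by at most its length. The same argument applies to Charlie, with $\mathbf V$ given to Eve. ∎

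### Proof of Lemma 2

Independent auxiliary variables show that $\delta_A$ is superadditive. Conversely, put $L=(B,C)$ and $L'=(T,Y)$, and let $U$ be produced from $(A,X)$. Adding and subtracting $H(A,X|U,E,L')$ gives
$$\begin{aligned}H(A,X|U,E,Z)-H(A,X|U,L,L')={}&\big[H(A|U,L',E)-H(A|U,L',L)\big]\\&+\big[H(X|U,E,Z)-H(X|U,E,L')\big].\end{aligned}$$
Here we used the chains $(U,L',X)-A-(L,E)$ and $(U,E,A)-X-(L',Z)$. By the same chains, the brackets are at most $\delta_A(Q)$ and $\delta_A(P)$. Hence $\delta_A$ is additive.

For a reliable code, Fano's inequality gives $H(\mathbf A|F,\mathbf B,\mathbf C)=H(\mathbf A|F,G,\mathbf B,\mathbf C)=o(N)$. Therefore
$$H(\mathbf A|F,\mathbf E)\le\delta_A(Q^N)+o(N)=N\delta_A(Q)+o(N).$$
Lemma 1 achieves $(\delta_A(Q),0)$. The statements for Charlie are symmetric. ∎

### Proof of Theorem 1

Put $I=I(A;C)$. We may assume that $I>0$ and that all letters of $A$ and $C$ have positive probability. Fix $0<\gamma<I/2$ and a large $n$.

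Call two words $a\in\mathcal A^n$ and $c\in\mathcal C^n$ *adjacent* if
$$p(a,c)\ge2^{n(I-\gamma)}p(a)p(c).$$
By the law of large numbers, $A^n$ and $C^n$ are adjacent with probability $1-o(1)$. For every word $c$,
$$\sum_{a\text{ adjacent to }c}p(a)\le2^{-n(I-\gamma)}\sum_ap(a|c)=2^{-n(I-\gamma)},\tag{9}$$
and the same holds with the roles exchanged. Let
$$M=\lceil2^{n(I-2\gamma)}\rceil,\qquad\theta=2M2^{-n(I-\gamma)}.$$
Then $\theta\to0$, and we assume $\theta\le1/2$.

*The null source.* Draw $a_1,\dots,a_{2M}$ from the law of $A^n$ and $c_1,\dots,c_{2M}$ from the law of $C^n$, all independently. Condition on the event that no $a_i$ is adjacent to any $c_j$. This event has positive probability, since (9) provides a nonadjacent pair and all the draws may equal that pair.

Let $X$ and $X'$ be the multisets formed by the first and last $M$ words $a_i$. Define $Y$ and $Y'$ likewise from the $c_j$. The source $P$ gives $X$ to Alice, $Y$ to Charlie, $Z=(X',Y')$ to Eve, and nothing to Bob.

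By symmetry, $(X,Y')$ and $(X',Y)$ have the same law as $(X,Y)$. Thus, for every $\tilde U$ produced from $X$,
$$H(X|\tilde U,Z)\le H(X|\tilde U,Y')=H(X|\tilde U,Y).$$
So $\delta_A(P)=0$, and similarly $\delta_C(P)=0$. Hence $P$ is null.

*Decoding.* Consider one letter of $Q^n\otimes P$. Let $U$ be the multiset $X$ with $A^n$ inserted, and let $V$ be $Y$ with $C^n$ inserted.

The pair $(A^n,C^n)$ is independent of the decoys. By (9), $A^n$ has a neighbour in $Y$ with probability at most $\theta$, and $C^n$ has a neighbour in $X$ with probability at most $\theta$. With probability $1-o(1)$, therefore, $(A^n,C^n)$ is the only adjacent pair in $U\times V$. Removing it from $U$ and $V$ gives $X$ and $Y$. Fano's inequality yields
$$H(A^n,X,C^n,Y|U,V)=H(A^n,C^n|U,V)=o(n).\tag{10}$$

*Equivocation.* Let $W=(X',Y,Y')$, and let $\mathcal N$ be the set of words with a neighbour in $Y$ or $Y'$. By (9), $p(\mathcal N)\le\theta$. Given $W$, the words $a_1,\dots,a_M$ are i.i.d. with law $\nu=p(\,\cdot\,|\mathcal N^c)$.

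Given $W$ and the event $A^n\notin\mathcal N$, the word $A^n$ is one more independent sample from $\nu$. By exchangeability,
$$\Pr\{A^n=a\mid U,W,\ A^n\notin\mathcal N\}=\frac{m_U(a)}{M+1},$$
where $m_U(a)$ is the multiplicity of $a$ in $U$.

Let $\mathcal L$ be the set of words with $p(a)\le2^{-n(I-\gamma)}$. By (9), it contains every word that has a neighbour, so $p(\mathcal L)\to1$. For $a\in\mathcal L\setminus\mathcal N$,
$$\mathbb E[m_U(a)\mid A^n=a,W]=1+M\nu(a)\le1+\frac{\theta}{2(1-\theta)}\le2.$$
Condition on the indicator of $A^n\notin\mathcal N$, discard the nonnegative contribution of words outside $\mathcal L\setminus\mathcal N$, and apply Jensen's inequality. This gives
$$H(A^n|U,W)\ge\Pr\{A^n\in\mathcal L\setminus\mathcal N\}\log\frac{M+1}{2}\ge n(I-2\gamma)-o(n).$$
The chain $(U,W)-A^n-E^n$ gives $I(A^n;E^n|U,W)\le nI(A;E)$. Since $Z$ is part of $W$,
$$H(A^n,X|U,E^n,Z)\ge H(A^n|U,W,E^n)\ge n\big(I-I(A;E)-2\gamma\big)-o(n).\tag{11}$$
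The symmetric bound holds for Charlie.

Apply Lemma 1 to $Q^n\otimes P$ with these $U$ and $V$. By (10), both subtracted terms are $o(n)$. By (1),
$$\tfrac1n\mathcal D(Q^n\otimes P)\subseteq\tfrac1n\mathcal D(Q^n\otimes P^n)=\mathcal D(Q\otimes P),$$
where the unused copies of $P$ are sent by Slepian–Wolf coding. Since $U$ and $V$ are functions of the senders' observations, the codes are deterministic and have the Slepian–Wolf sum rate. Letting $n\to\infty$ and then $\gamma\to0$ in (11) gives (4). ∎

### Proof of Theorem 2

We first remove the null component from the equivocation.

***Lemma 3***: Let $P$ be null. For any sequence of codes for $Q\otimes P$ with vanishing error probability,
$$H(\mathbf A,\mathbf X|F,\mathbf E,\mathbf Z)=H(\mathbf A|F,\mathbf E,\mathbf Z)+o(N),\tag{12}$$
$$H(\mathbf A,\mathbf X|F,\mathbf E,\mathbf Z)\le H(\mathbf A|F,\mathbf E,\mathbf Y,\mathbf T)+o(N).\tag{13}$$
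The symmetric statements hold for Charlie.

*Proof.* Since $\delta_A(P^N)=0$, every $U$ with $U-\mathbf X-(\mathbf Y,\mathbf T,\mathbf Z)$ satisfies
$$H(\mathbf X|U,\mathbf Z)\le H(\mathbf X|U,\mathbf Y,\mathbf T).\tag{14}$$
The chain $(\mathbf B,\mathbf C,G)-(\mathbf A,\mathbf Y)-(\mathbf X,F,\mathbf T)$ and Fano's inequality give
$$H(\mathbf X|\mathbf A,F,\mathbf Y,\mathbf T)=o(N).\tag{15}$$
Taking $U=(\mathbf A,F)$ in (14) and using (15) proves (12).

Next take $U=(F,\mathbf E)$ in (14), and add $H(\mathbf A|F,\mathbf E,\mathbf X)$ to both sides. Since $(\mathbf A,F,\mathbf E)-\mathbf X-(\mathbf Y,\mathbf T,\mathbf Z)$, the result is
$$H(\mathbf A,\mathbf X|F,\mathbf E,\mathbf Z)\le H(\mathbf A,\mathbf X|F,\mathbf E,\mathbf Y,\mathbf T).$$
Now (15) gives (13). ∎

The bounds (5) follow from Lemma 2. For (6), put $W=(F,G,\mathbf T)$. By (13),
$$\begin{aligned}N\Delta_A&\le I(\mathbf A;\mathbf C|F,\mathbf Y,\mathbf T)+H(\mathbf A|F,\mathbf Y,\mathbf T,\mathbf C)+o(N)\\&\le NI(A;C)+H(\mathbf A|W,\mathbf C)+o(N).\end{aligned}$$
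The second line uses the chain $(F,\mathbf Y,\mathbf T)-\mathbf A-\mathbf C$ and the fact that $G$ is produced from $(\mathbf C,\mathbf Y)$. Likewise,
$$N\Delta_C\le NI(A;C)+H(\mathbf C|W,\mathbf A)+o(N).$$
Finally, Fano's inequality and the chain $W-(\mathbf A,\mathbf C)-\mathbf B$ give
$$\begin{aligned}H(\mathbf A|W,\mathbf C)+H(\mathbf C|W,\mathbf A)&\le H(\mathbf A,\mathbf C|W)\\&=I(\mathbf A,\mathbf C;\mathbf B|W)+o(N)\le NI(A,C;B)+o(N).\end{aligned}$$
Adding the bounds proves (6). ∎

### Proof of Theorem 3

*Part (a).* We omit the superscript $n$. Since $P$ is balanced, $(U,X,Z)$ and $(U,X,Y)$ have the same law. Hence
$$H(A,X|U,Z)=H(A,X|U)-I(X;Z|U)=H(A,X|U)-I(X;Y|U).$$
Similarly, $H(C,Y|V,Z)=H(C,Y|V)-I(X;Y|V)$. Applying (3) to the pair $((A,X),(C,Y))$ gives
$$H(A,X|U,Z)+H(C,Y|V,Z)-H(A,X,C,Y|U,V)=I(A^n;C^n)+J.\tag{16}$$
Lemma 1 and (1) now give achievability. For the converse, take $(U,V)=(F,G)$ in (16). The subtracted term is then $o(n)$ by Fano's inequality.

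In particular, a constant $P$ gives $\Sigma(Q)=I(A;C)$. To prove that $\Sigma(Q\otimes P)>\Sigma(Q)$, it therefore suffices to find $U$ and $V$ with $J>0$.

*A perturbation.* We use the relabelling of [17], except that each sender decides from its own observation of $Q$ whether to apply it. The chains $U-X^n-Y^n$ and $X^n-Y^n-V$ turn (7) into
$$J=H(U,V)+H(X^n,Y^n)-H(U,Y^n)-H(X^n,V).\tag{17}$$

Choose rows $x_1,x_2$ and columns $y_1,y_2$, and put $p_{ij}=p(x_i,y_j)$. Since $I(A;C)>0$, there are letters $a,c$ with $p(a,c)>p(a)p(c)$, and necessarily $p(a),p(c)<1$. Alice is *active* if $A^n=(a,\dots,a)$, and Charlie is active if $C^n=(c,\dots,c)$. The probabilities that Alice, Charlie and both are active are
$$s=p(a)^n,\qquad t=p(c)^n,\qquad w=p(a,c)^n.$$
All three tend to zero, while $w/(st)\to\infty$.

Let $U=X^n$, except that an active Alice changes the first letter to $x_2$ if it equals $x_1$. Let $V=Y^n$, except that an active Charlie changes the first letter to $y_2$ if it equals $y_1$.

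The other $n-1$ letters cancel in (17). So do the cells of the first letter outside the chosen $2\times2$ block. Indeed, in any other column the laws of $(U,V)$ and $(U,Y)$ agree, as do those of $(X,V)$ and $(X,Y)$, and other rows are symmetric. On the block, the law of the first letters of $(U,V)$ is
$$\begin{pmatrix}p_{11}(1-s-t+w)&p_{12}(1-s)+p_{11}(t-w)\\ p_{21}(1-t)+p_{11}(s-w)&p_{22}+p_{12}s+p_{21}t+p_{11}w\end{pmatrix}.$$
Let $\Phi(s,t,w)$ be the sum of $-q\log q$ over these four entries $q$. Then
$$J=\Phi(s,t,w)+\Phi(0,0,0)-\Phi(s,0,0)-\Phi(0,t,0).\tag{18}$$

*Part (c).* Choose the given submatrix, and order its columns so that $p_{12}p_{21}>p_{11}p_{22}$. The function $\Phi$ is smooth near the origin. With $w=0$, the right side of (18) is a mixed second difference and is therefore $O(st)$. Differentiating in $w$ gives
$$J=w\Big(p_{11}\log\frac{p_{12}p_{21}}{p_{11}p_{22}}+o(1)\Big)+O(st).$$
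This is positive for large $n$.

*Part (b), sufficiency.* Suppose that $I(X;Y|K)>0$, and let $Q$ be a common fair bit. If every component of the support graph is complete, then the block of some component has rank greater than one, and part (c) applies.

Otherwise, take a shortest path between two nonadjacent vertices on opposite sides of one component. Its first four vertices give a submatrix with $p_{11},p_{12},p_{21}>0$ and $p_{22}=0$. Here $s=t=w=2^{-n}$. The three positive cells contribute $O(s)$ to (18), and the fourth contributes
$$\big[(p_{11}+p_{12}+p_{21})-p_{12}-p_{21}\big]\,s\log(1/s)+O(s).$$
Thus $J=p_{11}s\log(1/s)+O(s)$, which is positive for large $n$.

*Part (b), necessity.* Suppose that $I(X;Y|K)=0$. Let $Q$ be arbitrary, and take codes achieving a pair in $\mathcal D(Q\otimes P)$. Since $K$ is a function of $Y$ and also of $X$, (13) gives
$$N\Delta_A\le H(\mathbf A|F,\mathbf E,\mathbf K)+o(N),\qquad N\Delta_C\le H(\mathbf C|G,\mathbf E,\mathbf K)+o(N).$$
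Given $\mathbf K=\kappa$, the blocks $\mathbf X$ and $\mathbf Y$ are independent of each other and of $Q$. They act as private randomness, so $F$ and $G$ are produced from $\mathbf A$ and $\mathbf C$ by independent channels.

Apply Lemma 1 to $Q^N$ with these channels, and average over $\kappa$ using convexity. The averaged subtracted terms add up to $H(\mathbf A,\mathbf C|F,G,\mathbf B,\mathbf K)$, which is $o(N)$ by Fano's inequality. By (1) and closedness, $(\Delta_A,\Delta_C)\in\mathcal D(Q)$. The reverse inclusion is part of (1). ∎

### Proof of Proposition 4.4

We use a conditional copy, as in [19], and Marton's transportation inequality [20] in the following form. Let $\nu$ be a product distribution on $\mathcal X^N$, and let $\pi$ be any distribution on that set. Then $\pi$ and $\nu$ have a coupling in which the expected fraction of differing coordinates is at most $\sqrt{D(\pi\|\nu)/N}$.

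Put $h=H(S)$, $\lambda_A=I(\mathbf S;F,\mathbf Y,\mathbf T)$ and $\lambda_C=I(\mathbf S;G,\mathbf X,\mathbf T)$. By (13),
$$\lambda_A\le N(h-\Delta_A)+o(N),\qquad\lambda_C\le N(h-\Delta_C)+o(N).\tag{19}$$

Draw $\tilde{\mathbf X}$ from the conditional law of $\mathbf X$ given $(F,\mathbf Y,\mathbf T)$, using fresh randomness. Then $I(\mathbf S;\tilde{\mathbf X},F,\mathbf Y,\mathbf T)=\lambda_A$, and
$$\begin{aligned}I(\mathbf S;F|\tilde{\mathbf X},G,\mathbf T)\le{}&I(\mathbf Y;F|\tilde{\mathbf X},\mathbf T)+I(\mathbf S;F|\tilde{\mathbf X},\mathbf Y,\mathbf T)\\&+I(G;F|\mathbf S,\tilde{\mathbf X},\mathbf Y,\mathbf T)\le\lambda_A.\end{aligned}$$
The first term equals $I(\mathbf Y;F|\mathbf X,\mathbf T)=0$. The third vanishes because $G$ is produced from $(\mathbf S,\mathbf Y)$. By Fano's inequality,
$$Nh-o(N)\le I(\mathbf S;F,G,\mathbf T)\le\lambda_A+I(\mathbf S;\tilde{\mathbf X},G,\mathbf T).\tag{20}$$

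The law of $\mathbf X$ given $(\mathbf Y,\mathbf T)$ is a product distribution. The average divergence from it of the law of $\tilde{\mathbf X}$ given $(\mathbf S,\mathbf Y,\mathbf T)$ is $I(\mathbf S;\tilde{\mathbf X}|\mathbf Y,\mathbf T)\le\lambda_A$. Apply Marton's inequality for each value of $(\mathbf S,\mathbf Y,\mathbf T)$, and then Jensen's inequality. We obtain a block $\hat{\mathbf X}$, drawn from $(\mathbf S,\mathbf Y,\mathbf T,\tilde{\mathbf X})$ with fresh randomness, with two properties:

- $(\mathbf S,\hat{\mathbf X},\mathbf Y,\mathbf T,G)$ has the same law as $(\mathbf S,\mathbf X,\mathbf Y,\mathbf T,G)$.
- The expected fraction of coordinates in which $\hat{\mathbf X}$ and $\tilde{\mathbf X}$ differ is at most $\sqrt{\lambda_A/N}\le d+o(1)$.

Applying Fano's inequality to each coordinate gives
$$I(\mathbf S;\tilde{\mathbf X},G,\mathbf T)\le\lambda_C+H(\tilde{\mathbf X}|\hat{\mathbf X})\le\lambda_C+N\big(h_2(d)+d\log|\mathcal X|\big)+o(N).$$
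Together with (19) and (20), this proves the proposition. ∎
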